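\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\G}{\mathcal G}

\title{\bf Certified Pruning in Bandits with Arriving Arms:\\ A Sharp Threshold and Its Price in Dynamic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elimination procedure for bandits with arriving arms has two aims: to keep dynamic regret small, and to remove clearly inferior arms without losing the best arm available. Zheng, Xu and Yang (2026) bound the regret of such a procedure by $O(\sqrt{KT\log K})$, working at resolution $\lambda=\sqrt{K\log K/T}$, and support the second aim by simulation. We determine how far the two aims can be met when $K$ arms arrive at equal distances over $T$ pulls. Among policies that, with high probability, never lose the current best arm, the minimax average number of retained arms with gap at least $x\lambda$ is $K^{1-2x^2/3+o(1)}$ for $x<\sqrt{3/2}$, and at most $K^{o(1)}$ for larger $x$. Making this number polynomially smaller than $K$ forces regret of order $\sqrt{KT\log K}$. For $K\ge T^a$ with $a>1/3$ and a slowly vanishing error level, we find the optimal leading constant within a factor $1.102$. For fixed gaps, retaining at most $m$ inferior arms on average costs regret of order $K\log\max\{T/K,K/m\}$, again with nearly matching constants.
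\end{abstract}

\section{Introduction}

When the set of treatments in an experiment is fixed, dropping an inferior treatment is mainly a way to save samples. When new treatments keep arriving, dropping them becomes a goal in itself, because every open arm of a trial or an online test has to be supplied and monitored. The experimenter then wants to close inferior arms quickly, with a guarantee that the best one stays open.

\citet{ZXY} study this situation as the \textbf{multi-armed bandit problem with arriving arms} (MAB-AA), in which regret is measured against the best arm that has arrived so far. Under two conditions on the evolution of the gaps, their procedure UCB-AA has regret $O(\sqrt{KT\log K})$ with $K$ arms and $T$ expected pulls. Its analysis resolves gaps down to the order of
\[
\lambda:=\sqrt{K\log K/T}.
\]
Their minimax lower bound is $\Omega(\sqrt{KT})$. For distractor arms with a fixed gap, their bounds are $\widetilde O(K\log T)$ and $\Omega(K\log(T/K))$. They argue from simulations that some extra exploration buys ``certified pruning'' of inferior arrivals. Their theorems do not address how much pruning is possible or what it must cost. We study these two questions.

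Growing action sets also appear in sleeping bandits \citep{KNS} and ballooning bandits \citep{Ghalme}, where only regret is evaluated. Streaming bandits \citep{AW,HYZ} and best arm retention \citep{CHZ} limit the number of stored arms, but compare with a single best arm and let the learner decide when the next arm is read. \citet{ZCT} study the conflict between regret and identification for a fixed set of arms.

The closest lower bound we know is due to \citet{BWWZ}. They show that reporting an $\varepsilon$-best arm in all sliding windows of length $W$ simultaneously takes $\Omega(K\varepsilon^{-2}\log(K/W))$ samples. There the logarithm comes from the expiry of arms, and the bound is tight at best up to constants. Our arms never expire. Moreover, constants in the sample size become exponents in the size of the active set, so they have to be found exactly.

In statistics, returning a small set that contains the best population is the subset selection problem of \citet{Gupta}, and \citet{HN} give selection procedures for systems revealed one after another. For a fixed set with a unique best arm, only one of the hypotheses ``arm $i$ is best'' is true, so no correction across them is needed; see \citet{deHeide}. With arrivals, many of them are true, each for a while. The resulting multiplicity resembles that in the sparse recovery bounds of \citet{MN}, except that our learner can reduce it by waiting.

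The main new tool is a lower-bound construction in which a gap of size $\varepsilon$ is split into three pieces, each of which the learner fails to resolve for a different reason. It yields three results.
\begin{enumerate}
\item The minimax average number of retained arms with gap at least $x\lambda$ is $K^{1-2x^2/3+o(1)}$ for $x<\sqrt{3/2}$. The finest resolution at which this number can be $K^{o(1)}$ is exactly $\sqrt{3/2}\,\lambda$ (Corollary~\ref{cor:law}).
\item Reducing this number to $K^{1-\beta}$ costs regret at least about $\frac{1+\sqrt2}{4}\frac{\beta}{x}\sqrt{KT\log K}$. An explicit policy attains this order whenever the target is feasible, with no condition on the gaps. For $K\ge T^a$ with $a>1/3$, its constant is within a factor $1.102$ of this one (Corollary~\ref{cor:price}).
\item With a fixed gap $\varepsilon$ and at most $m$ inferior arms retained on average, the optimal regret is about $\frac{K}{2\varepsilon}\log\max\{T/K,K/m\}$ (Theorem~\ref{thm:fixed}).
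\end{enumerate}
Thus, for policies that certify and prune, neither the resolution $\lambda$ nor the rate $\sqrt{KT\log K}$ of \citet{ZXY} can be improved in order.

Section~\ref{sec:problem} defines certified pruning. Section~\ref{sec:alg} gives the policy and its guarantees, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Material that follows.

\section{Certified Pruning with Arriving Arms}\label{sec:problem}

\subsection{Problem Formulation}

We use the equal-distance arrivals of \citet[Corollary~3]{ZXY}. The horizon $T=KH$ consists of $K$ \emph{periods} of $H$ pulls, and arm $k$ arrives at the start of period $k$. An instance $\nu$ gives each arm $i$ a reward law on $[0,1]$ with mean $r_i$. All rewards are independent. Write $r^*_k:=\max_{i\le k}r_i$, and let $*(k)$ be the smallest index attaining this maximum. If $I_t$ is the arm pulled at time $t$, the dynamic regret is
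\[
R_T:=\sum_{t=1}^T\bigl(r^*_{\lceil t/H\rceil}-r_{I_t}\bigr).
\]

A policy knows $K$ and $H$ and may be randomized. At the end of period $k$ it reports an active set $C_k\subseteq C_{k-1}\cup\{k\}$, where $C_0=\varnothing$. Our policies never pull a discarded arm. Our lower bounds hold even if that is allowed.

\begin{definition}[Certification and backlog]
Let $\mathcal S$ be the event that, for every $k\le K$, the set $C_k$ contains an arm of mean $r_k^*$. A policy is \emph{$\delta$-certified} if $\PP_\nu(\mathcal S)\ge1-\delta$ for every $\nu$. Its \emph{backlog} at resolution $\varepsilon$ is
\[
Q(\varepsilon):=\frac1K\sum_{k=1}^K\bigl|\{i\in C_k:\ r_k^*-r_i\ge\varepsilon\}\bigr|.
\]
\end{definition}

The backlog is the time-averaged number of $\varepsilon$-inferior arms that are still active. It is also the average number of periods for which an arm stays active after becoming $\varepsilon$-inferior. We count only inferior arms because ties cannot be pruned. Indeed, if all arms are Bernoulli$(1/2)$, raising one mean by an arbitrarily small amount shows that a $\delta$-certified policy discards that arm with probability at most $\delta$.

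All limits are taken as $K\to\infty$, with $H$, $\delta$ and the policy depending on $K$. The following condition is in force throughout.

\begin{assumption}[Growth regime]\label{ass}
$\lambda\to0$, $\log T=O(\log K)$, $\delta\le1/2$, and $\log(1/\delta)=o(\log K)$.
\end{assumption}

This covers $K=T^a$ for every $a\in(0,1)$, with $\delta$ fixed or slowly vanishing. Note that $H\lambda^2=\log K$ and $\lambda T=\sqrt{KT\log K}$.

\subsection{Main Statistical Challenges}

A learner compares each arrival with a reference level that some incumbent is known to reach. An inferior arm can survive the comparison for three reasons.

\textbf{Hidden incumbent.} The best arm may have been unlucky and be lost among many arms at the reference level. The reference is then too low.

\textbf{Masked arrival.} The inferior arm may have been lucky and be lost among many arms that are only moderately below the reference.

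\textbf{Repeated records.} An arm that looks moderately below the reference may be a new best arm. If the benchmark improves $S$ times, by however little, a learner who discards promptly has $S$ opportunities to err. Waiting until the next record has arrived removes the risk but adds to the backlog.

With $H$ pulls per arm, a confusion of size $y$ has probability about $e^{-2Hy^2}$. Splitting a gap $\varepsilon$ equally among the three suggests a backlog of $K\exp(-3\cdot2H(\varepsilon/3)^2)=K\exp(-\frac23H\varepsilon^2)$. We show that this is attainable and that no adaptive allocation does better.

\section{The Loss-Budget Screening (LBS) Algorithm}\label{sec:alg}

\subsection{Algorithm Description}

Like UCB-AA, LBS screens arrivals against well-sampled incumbents. It keeps a \emph{leader} and a lower confidence bound $\theta$ on the leader's mean. Its only tuning parameter is a loss budget $B>0$. Put
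\[
\Lambda:=\lceil\log(T^3/\delta)\rceil,\quad g:=\lceil H/\Lambda\rceil,\quad n:=H-g,\quad b:=\Lambda^3,\quad
\rho:=\sqrt{\frac{\Lambda}{2n}},\quad u_k:=\log\frac{K\Lambda^4}{\delta\,2^{v(k)}},
\]
where $2^{v(k)}$ is the largest power of two dividing $k$. Under Assumption~\ref{ass} we have $\Lambda\asymp\log K$, $n=(1-o(1))H$ and $\rho=O(\lambda)$.

\begin{algorithm}[ht]
\caption{Loss-Budget Screening (LBS)}
\small
\begin{algorithmic}[1]
\State Set $\theta\gets0$ and let arm $1$ be the leader.
\State \textsc{Offer}$(i,y)$ means: if $y>\theta$, set $\theta\gets y$ and make $i$ the leader.
\For{$k=1,\dots,K$}
\State \textbf{Screen.} Pull arm $k$, observing $X_{k,1},X_{k,2},\dots$, up to the first $N$ with $\sum_{s\le N}(\theta-X_{k,s})\ge B$ or $N=n$. Let $n_k$ be this $N$ and $\hat r_k$ the sample mean.
\State If $n_k=n$, call arm $k$ \emph{complete} and \textsc{Offer}$(k,\hat r_k-\rho)$.
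\State \textbf{Verify.} If period $k$ is assigned to a finalist $f$ and $\hat r_f+\rho\ge\theta$, pull $f$ another $g$ times. If $f$ now has $\Lambda^2g$ verification pulls, with mean $\tilde r_f$, then \textsc{Offer}$(f,\tilde r_f-(2H)^{-1/2})$.
\State Give the remaining pulls of the period to the leader.
\State If $b$ divides $k$, name as \emph{finalists} the $\Lambda$ complete arms of the block $\{k-b+1,\dots,k\}$ with the largest $\hat r_i$, or all of them if there are fewer. Assign to each its own $\Lambda^2$ of the next $b$ periods.
\State \textbf{Purge.} Permanently flag every $i\le k-2b$ with $2n_i(\theta-\hat r_i)_+^2\ge u_k$.
\State Let $C_k$ consist of the leader and all unflagged arms $i\le k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Screening lets each arrival lose about $B$ against the reference, in the spirit of the failure-count rules of \citet{Berry}. Verification retests a small top fraction of the arms, a device also used by \citet{HKS}. The purge spends the error probability over time \citep{LD}, but unevenly: about $K/2^v$ periods use a threshold near $\log(K/2^v)$. An arm whose purge statistic equals $y$ therefore waits about $Ke^{-y}$ periods.

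\subsection{Upper Bounds for Backlog and Regret}

For $x>0$ and $0<\beta\le\min\{1,2x^2/3\}$, define
\[
c_-(x,\beta):=\frac{1+\sqrt2}{4}\cdot\frac\beta x,
\qquad
c_+(x,\beta):=\frac{2\,c_-(x,\beta)}{1+\sqrt{1-\beta/(2x^2)}}.
\]
We call such a pair $(x,\beta)$ \emph{feasible}.

\begin{theorem}[Guarantees for LBS]\label{thm:upper}
Fix $c>0$ and run LBS with $B=c\sqrt{H\log K}$.
\begin{enumerate}
\item[(i)] LBS is $\delta$-certified for all large $K$.
\item[(ii)] For every fixed feasible $(x,\beta)$ with $c_+(x,\beta)\le c$, we have $\sup_\nu\E_\nu Q(x\lambda)\le K^{1-\beta+o(1)}$.
\item[(iii)] $\sup_\nu\E_\nu R_T=O(\sqrt{KT\log K})$. If $K\ge T^a$ for a constant $a>1/3$, then
\[
\sup_\nu\E_\nu R_T\le(c+o(1))\sqrt{KT\log K}.
\]
\end{enumerate}
\end{theorem}

The theorem needs neither gap stability nor control of benchmark jumps. Since $c_+(x,2x^2/3)$ is proportional to $x$ and is below $0.543$ at $x=\sqrt{3/2}$, the single choice $c=0.543$ gives backlog at most $K^{(1-2x^2/3)_++o(1)}$ at every resolution $x\lambda$. Part (iii) also allows $c$ to be arbitrarily small. The rate $\sqrt{KT\log K}$ is therefore not forced by regret alone.

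\section{Lower Bounds in Representative Regimes}\label{sec:lower}

\subsection{Planted Records}\label{sec:planted}

One family of Bernoulli instances contains all three difficulties. Let $\kl$ be the Bernoulli divergence. Choose $\varepsilon\in(0,1/4]$, an integer $1\le K_0\le K/2$, numbers $h,A\ge0$, and levels
\[
\tfrac{1-\varepsilon}2=\mu_0\le\mu_1<\mu_2\le\mu_3=\tfrac{1+\varepsilon}2 .
\]
All of these may depend on $K$. Put
\begin{gather*}
d_1:=\kl(\mu_1,\mu_0),\qquad d_2:=\kl(\mu_1,\mu_2),\qquad d_3:=\kl(\mu_2,\mu_3),\\
\gamma:=1/\log K,\qquad s:=(\log K)^{2/3},\qquad L:=\lfloor Ke^{-hd_2-2s}\rfloor .
\end{gather*}
Take $\zeta>0$ so small that $\mu_2+K\zeta\le3/4$ and $h\,\kl(\mu_1,\mu_2+K\zeta)\le hd_2+1$.

In a \emph{planted instance}, the early arms $1,\dots,K_0$ have mean $\mu_2$. Each later arm $j$ independently receives a type:
\begin{itemize}
\item \emph{record}, with mean $\mu_2+j\zeta$, with probability $\gamma/L$;
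\item \emph{low}, with mean $\mu_0$, with probability $\gamma$;
\item \emph{ordinary}, with mean $\mu_1$, otherwise.
\end{itemize}
Let $J_0$ be uniform on $\{1,\dots,K_0\}$ and $J_1$ uniform on $\mathcal J:=\{K_0+1,\dots,K-L\}$, independently of each other and of everything else. Let $N_i$ be the total number of pulls of arm $i$.

\begin{proposition}[Three-link bound]\label{prop:key}
Let $m\ge1$ and suppose that, for a constant $c_0>0$,
\begin{equation}\label{eq:hyp}
hd_2+A\le\log(K/m)-c_0\log K.
\end{equation}
Suppose that a policy has $\E_\nu Q(\varepsilon)\le m$ on every planted instance, and on every instance obtained from one by raising a single early arm to mean $\mu_3$. Then, on a random planted instance,
\[
\PP\bigl(\mathcal S,\ N_{J_1}\le h,\ N_{J_1}d_1+N_{J_0}d_3\le A\bigr)\to0 .
\]
\end{proposition}

The divergences $d_1,d_2,d_3$ correspond to the masked arrival, the repeated records and the hidden incumbent. A policy that keeps the best arm and has a small backlog must gather total information about $\log(K/m)$ across these three links. The benchmark of a planted instance moves by at most $K\zeta$, which can be made as small as we like.

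\subsection{The Resolution Threshold}

Equally spaced levels and $K_0=\lfloor K/2\rfloor$ give a bound that holds whatever regret the policy accepts.

\begin{theorem}[Backlog lower bound]\label{thm:backlog}
For fixed $0<x<\sqrt{3/2}$, every $\delta$-certified policy satisfies
$\sup_\nu\E_\nu Q(x\lambda)\ge K^{1-2x^2/3-o(1)}$.
\end{theorem}

\begin{corollary}[Pruning law]\label{cor:law}
For fixed $x>0$, with the infimum taken over $\delta$-certified policies,
\[
1+\inf_\pi\sup_\nu\E_\nu Q(x\lambda)=K^{(1-2x^2/3)_++o(1)}.
\]
LBS with $c=0.543$ attains this for all $x$ simultaneously.
\end{corollary}

The corollary follows from Theorems~\ref{thm:upper} and~\ref{thm:backlog}, and it justifies the word ``feasible''. At the resolution $\lambda$ itself, the optimal backlog is $K^{1/3+o(1)}$.

\subsection{The Price in Dynamic Regret}

For regret, we place the ordinary arms at distance $\varepsilon/\sqrt2$ below the benchmark. They do not count towards the backlog. They must nevertheless be sampled, both to exclude that they are records and to expose the low arms among them.

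\begin{theorem}[Regret lower bound]\label{thm:regret}
Fix $x>0$ and $\beta\in(0,1]$. Every $\delta$-certified policy with $\sup_\nu\E_\nu Q(x\lambda)\le K^{1-\beta+o(1)}$ satisfies
\[
\sup_\nu\E_\nu R_T\ge(1-\delta-o(1))\,\frac{1+\sqrt2}{4}\cdot\frac\beta x\,\sqrt{KT\log K}.
\]
\end{theorem}

\begin{corollary}[Price of pruning]\label{cor:price}
Let $(x,\beta)$ be feasible. The smallest worst-case regret of $\delta$-certified policies with backlog at most $K^{1-\beta+o(1)}$ at resolution $x\lambda$ is $\Theta(\sqrt{KT\log K})$. If $\delta\to0$ and $K\ge T^a$ with $a>1/3$, its leading constant lies between $c_-(x,\beta)$ and $c_+(x,\beta)$.
\end{corollary}

This combines Theorems~\ref{thm:upper} and~\ref{thm:regret}. The ratio $c_+/c_-$ is at most $2/(1+\sqrt{2/3})<1.102$, and it tends to $1$ as $\beta/x^2\to0$. At the threshold $x=\sqrt{3/2}$, $\beta=1$, the constant lies between $0.492$ and $0.543$.

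\begin{remark}[Buffering does not help]\label{rem:buffer}
UCB-AA holds arrivals in a buffer before admitting them, so one may prefer not to count arms that have never been pulled. If $K\le T^a$ for a constant $a<1$, the bound $\Omega(\sqrt{KT\log K})$ of Theorem~\ref{thm:regret} remains true when these arms are left out of $Q$.
\end{remark}

\subsection{Fixed-Gap Distractors}

Finally, we combine the distractor and progressive regimes of \citet{ZXY}. Let $\mathcal V_\varepsilon$ be the class of instances in which every arm $k\ge2$ satisfies either $r_k>r^*_{k-1}$ or $r_k\le r^*_{k-1}-\varepsilon$. Let $R^*(m)$ be the minimax expected regret on $\mathcal V_\varepsilon$ among $\delta$-certified policies with $\E_\nu Q(\varepsilon)\le m$ for all $\nu\in\mathcal V_\varepsilon$.

\begin{theorem}[Fixed-gap frontier]\label{thm:fixed}
Fix $\varepsilon\in(0,1/4]$ and suppose that $\log H\asymp\log K$. For integers $m=m_K\in[1,K]$, put
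\[
\Psi:=\frac{K}{2\varepsilon}\log\max\Bigl\{\frac TK,\frac Km\Bigr\}.
\]
Then $(1-\delta)(1-\varepsilon^2)-o(1)\le R^*(m)/\Psi\le1+o(1)$.
\end{theorem}

The pruning requirement determines $\Psi$ when $m<K^2/T$. For bounded $m$ the transition is at $K\asymp\sqrt T$, and $\Psi$ is then never below $(1-o(1))K\log T/(4\varepsilon)$, however small $\log(T/K)/\log T$ may be.

\begin{remark}[The role of drift]\label{rem:drift}
Suppose that only the terminal best arm had to be retained with probability $1-\delta$. Then, on the instances that force the term $K/m$, a policy could have expected backlog $o(1)$ and regret at most $(1+o(1))\frac K{2\varepsilon}\log(T/K)$.
\end{remark}

\section{Discussion}\label{sec:disc}

\citet{ZXY} observed a trade-off between regret and hard elimination in their simulations. Our results show that such a trade-off binds every certified policy, and that its natural scales are the resolution $\lambda$ and the regret $\sqrt{KT\log K}$ of their analysis.

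The backlog exponent is exact, but several questions remain. We have not closed the gap between $c_-$ and $c_+$, and for $K\le T^{1/3}$ we match the regret lower bound only in order. Our lower bounds apply to any class of arrival schedules that includes equal spacing, whereas our upper bounds use equal spacing and a known horizon. The results concern the expected backlog, and a criterion based on its quantiles may have a different exponent. Lastly, the $o(1)$ terms decay slowly, and the parameters of LBS were chosen for the proofs and not for small samples.

\appendix
\section*{Supplementary Material}

Throughout, $K$ is sufficiently large. We use Hoeffding's lemma and maximal inequality \citep{Hoeffding}: for centered partial sums $S_N$ of independent $[0,1]$-valued variables, $\E e^{tS_1}\le e^{t^2/8}$ and $\PP(\max_{N\le M}S_N\ge y)\le e^{-2y^2/M}$, and likewise for $-S_N$.

\section{Proof of Theorem~\ref{thm:upper}}

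Generate in advance, for each arm, independent reward sequences for screening, for verification, and for pulls as leader. Let $\hat r_i(N)$ be the mean of the first $N$ screening rewards of arm $i$, and put
\[
Z_i:=\max_{N\le n}2N(\hat r_i(N)-r_i)^2,\quad
U_i:=\max\Bigl\{\sqrt{\frac{Z_i}{2n}},\frac{Z_i}{8B}\Bigr\},\quad
\sigma:=\sqrt{\frac{\log(eb)}{2n}}+\sqrt{\frac2H}.
\]
The $Z_i$ are independent, and $\sigma=o(\lambda)$. Let $\theta_k^-$ be the value of $\theta$ just after arm $k$ has been screened and, if complete, offered. Let $\theta_k$ be its value at the end of period $k$. The reference never decreases and stays in $[0,1]$.

\subsection*{The good event}

Cover $[1,n]$ by at most $\Lambda^2$ intervals $[t^l,t^{l+1})$ with $t=1+1/\Lambda$, as in the peeling argument of \citet{GC}. On each interval, the maximal inequality bounds the probability that $2N(\hat r_i(N)-r_i)^2$ reaches $u$ by $2e^{-u/t}$. For $u\le\Lambda$ we have $u/t\ge u-1$. Hence
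\begin{equation}\label{eq:Z}
\PP(Z_i\ge u)\le6\Lambda^2e^{-u}\quad(0\le u\le\Lambda),
\qquad \E e^{\min\{Z_i,\Lambda\}}\le7\Lambda^3 .
\end{equation}
Let $\G$ be the event that the following three statements hold.
\begin{enumerate}
\item[(a)] $Z_i\le\Lambda$ for all $i$.
\item[(b)] For all $i$, the mean of the first $\Lambda^2g$ verification rewards is within $(2H)^{-1/2}$ of $r_i$.
\item[(c)] In each block, fewer than $\Lambda$ arms have $\hat r_i(n)-r_i\ge\sqrt{\log(eb)/(2n)}$.
\end{enumerate}
Since $\Lambda^2g\ge\Lambda H$, (b) fails for a given arm with probability at most $2e^{-\Lambda}$. Statement (c) fails for a given block with probability at most $\binom b\Lambda(eb)^{-\Lambda}\le e^{-\Lambda}$. Thus
\[
\PP(\G^c)\le K(6\Lambda^2+3)e^{-\Lambda}\le\delta/(4T).
\]
On $\G$, every complete arm has $|\hat r_i-r_i|\le\rho$, and every offer is at most the mean of the offered arm. So the leader's mean is always at least $\theta$, and $\theta_k\le r_k^*$.

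\begin{lemma}\label{lem:ref}
On $\G$, every arm $i$ satisfies $\theta_i^-\ge r_i-2\rho-U_i$, and $\theta_k\ge r_i-\sigma-U_i$ for $i+2b\le k\le K$.
\end{lemma}

\begin{proof}
Suppose that $n_i<n$. Then $z:=\theta_{i-1}-\hat r_i$ satisfies $n_iz\ge B$. If $\eta:=r_i-\theta_{i-1}$ is positive, then $Z_i\ge2n_i(z+\eta)^2\ge8n_iz\eta\ge8B\eta$. Hence $\theta_{i-1}\ge r_i-U_i$, which gives both claims.

Suppose that $n_i=n$. The offer after screening gives the first claim. By period $i+2b$, each finalist $f$ of the block of $i$ has either been fully verified or been skipped because $\theta>\hat r_f+\rho\ge r_f$. In both cases $\theta_{i+2b}\ge r_f-\sqrt{2/H}$. If $i$ is a finalist, we are done. Otherwise there are $\Lambda$ finalists with $\hat r_f\ge\hat r_i\ge r_i-U_i$. By (c), one of them has $r_f\ge\hat r_f-\sqrt{\log(eb)/(2n)}$.
\end{proof}

\subsection*{Part (i)}

If $\mathcal S$ fails, some arm $*(k')$ is flagged in a period $k\le k'$, and then $*(k)=*(k')$. On $\G$ we have $\theta_k\le r_{*(k)}$, so the flag implies $u_k\le Z_{*(k)}\le\Lambda$. The index $*(k)$ is not random. By \eqref{eq:Z} and $\sum_{k\le K}2^{v(k)}\le K(1+\log_2K)$,
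\[
\PP(\mathcal S^c)\le\frac{\delta}{4T}+6\Lambda^2\sum_{k\le K}e^{-u_k}
\le\frac\delta{4T}+\frac{6\delta(1+\log_2K)}{\Lambda^2}\le\delta .
\]

\subsection*{Part (ii)}

Let $\varepsilon=x\lambda$, $\varepsilon':=\varepsilon-\sigma>0$ and $\kappa:=2\sqrt2-2$. Define
\[
\Gamma:=\min_{\eta,y\ge0,\ \eta+y=\varepsilon'}\Bigl[\min\{2n\eta^2,8B\eta\}+\min\{ny^2,2\kappa By\}\Bigr].
\]
Consider an arm $i$ that becomes $\varepsilon$-inferior, and let $k_i$ be the first $k\ge i$ with $r_k^*-r_i\ge\varepsilon$. Put $j:=*(k_i)$, a nonrandom index different from $i$. We claim that, on $\G$,
\begin{equation}\label{eq:claim}
2n_i(\theta_k-\hat r_i)_+^2\ge\Gamma-Z_i-Z_j\qquad(k_i+2b\le k\le K).
\end{equation}

By definition, $Z_j=\min\{2nU_j^2,8BU_j\}$. If $U_j\ge\varepsilon'$, then $Z_j\ge\Gamma$ and the claim is trivial. Otherwise put $y:=\varepsilon'-U_j$, $z:=\theta_k-\hat r_i$ and $z':=\hat r_i-r_i$. Lemma~\ref{lem:ref}, applied to $j$, gives $z+z'\ge y$. Also $Z_i\ge2n_iz'^2$.
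\begin{itemize}
\item If $n_i=n$, then $2n_i(z_+^2+z'^2)\ge ny^2$.
\item If $n_i<n$, then $n_iz\ge B$, because the reference has not decreased since the screening of $i$. Since $\kappa^2=4(1-\kappa)$, we have $z^2+z'^2-\kappa z(z+z')=(z'-\kappa z/2)^2\ge0$. Hence $2n_i(z^2+z'^2)\ge2\kappa By$.
\end{itemize}
Adding $Z_j$ proves \eqref{eq:claim}.

Let $Y_i:=K\Lambda^4\delta^{-1}e^{Z_i+Z_j-\Gamma}$. By \eqref{eq:claim}, arm $i$ is flagged no later than the first $k\ge k_i+2b$ with $2^{v(k)}\ge Y_i$. So it is unflagged and $\varepsilon$-inferior at the end of at most $2b+2Y_i$ periods. The leader adds at most $1$ to $Q$, and $\G^c$ adds at most $1$ to $\E Q$. By independence and \eqref{eq:Z},
\begin{equation}\label{eq:Q}
\E Q(\varepsilon)\le2b+2+98\Lambda^{10}\delta^{-1}Ke^{-\Gamma}.
\end{equation}

It remains to bound $\Gamma$. It is nondecreasing in $B$, so we may evaluate it at $c=c_+(x,\beta)$. For $\eta+y=\varepsilon'$, the four combinations in its definition satisfy
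\begin{align*}
2n\eta^2+ny^2&\ge\tfrac23n\varepsilon'^2, &
2n\eta^2+2\kappa By&\ge2\kappa B\varepsilon'-\kappa^2B^2/(2n),\\
8B\eta+ny^2&\ge\min\{n\varepsilon'^2,4B\varepsilon'\}, &
8B\eta+2\kappa By&\ge2\kappa B\varepsilon'.
\end{align*}
The bound on $8B\eta+ny^2$ follows from $2\varepsilon'\eta+y^2\ge\varepsilon'^2$. Therefore
\[
\Gamma\ge\bigl(\min\{\tfrac23x^2,\ 2\kappa cx-\tfrac12\kappa^2c^2\}-o(1)\bigr)\log K .
\]
Because $1/\kappa=(1+\sqrt2)/2$, the number $c_+(x,\beta)$ is the smaller root of $2\kappa cx-\kappa^2c^2/2=\beta$. Hence $\Gamma\ge(\beta-o(1))\log K$, and \eqref{eq:Q} gives (ii).

\subsection*{Part (iii)}

Put $D_k:=r_k^*-\theta_k^-$, which is nonnegative on $\G$. Screening arm $k$ costs nothing if $r_k=r_k^*$. Otherwise it costs
\[
n_k(r^*_{k-1}-\theta_{k-1})+n_k(\theta_{k-1}-r_k).
\]
On $\G$, the first term is at most $HD_{k-1}$. By Wald's identity, applied conditionally on the first $k-1$ periods, the second term has expectation $\E\sum_{s\le n_k}(\theta_{k-1}-X_{k,s})\le B+1$.

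On $\G$, each leader pull in period $k$ costs at most $D_k$. Each of the at most $g$ verification pulls costs at most $D_k+2\rho$. Thus
\[
\E R_T\le K(B+1)+2\rho gK+2T\,\PP(\G^c)+2H\sum_{k\le K}\E[D_k\mathbf 1_\G].
\]
The first three terms sum to $(c+o(1))\lambda T$. By \eqref{eq:Z} and Jensen's inequality, $\E[Z_i\mathbf 1_\G]\le\log(7\Lambda^3)$, so $\E[U_i\mathbf 1_\G]=o(\lambda)$ uniformly in $i$ and $\nu$. Lemma~\ref{lem:ref} gives $D_k\le2\rho+U_{*(k)}$ on $\G$, and hence $\E R_T=O(\lambda T)$.

For the sharper bound, put $k':=k-2b-1$. If $k'\ge1$, Lemma~\ref{lem:ref} gives $D_k\le r_k^*-r^*_{k'}+\sigma+U_{*(k')}$ on $\G$. If $k'\le0$, then $D_k\le r_k^*$. The terms in $r^*$ telescope to at most $2b+1$, so
\[
2H\sum_k\E[D_k\mathbf 1_\G]\le2H(2b+1)+o(\lambda T).
\]
If $K\ge T^a$ with $a>1/3$, then $b=o(K\lambda)$, so $Hb=o(\lambda T)$. \qed

\section{Proof of Proposition~\ref{prop:key}}

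We use a truncated change of measure in the manner of \citet{LR}. A \emph{transcript} consists of the pulls, the rewards and the reported sets.

\begin{lemma}\label{lem:com}
Let $\nu,\nu'$ be Bernoulli instances with means $r_i,r_i'\in[1/4,3/4]$, and let $\mathsf D:=\sum_iN_i\,\kl(r_i,r_i')$. For every transcript event $E$, every $A\ge0$ and every $s>0$,
\[
\PP_\nu(E,\ \mathsf D\le A)\le e^{A+s}\,\PP_{\nu'}(E)+4A/s^2 .
\]
\end{lemma}

\begin{proof}
Let $\ell_t$ be the log-likelihood ratio of the $t$-th reward. Under $\nu$, given the past and $I_t=i$, it has mean $\kl(r_i,r_i')$. The logit function is $\frac{16}3$-Lipschitz on $[1/4,3/4]$, so the conditional variance is at most $\frac14(\frac{16}3)^2(r_i-r_i')^2\le4\,\kl(r_i,r_i')$, by Pinsker's inequality.

Let $\mathsf D_t:=\sum_{t'\le t}\kl(r_{I_{t'}},r'_{I_{t'}})$, which is determined before the $t$-th reward is drawn. Then
\[
M:=\sum_{t\le T}\mathbf 1\{\mathsf D_t\le A\}\bigl(\ell_t-\kl(r_{I_t},r'_{I_t})\bigr)
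\]
is a sum of martingale differences with variance at most $4A$. So $\PP_\nu(M>s)\le4A/s^2$. On $\{\mathsf D\le A,\ M\le s\}$, the likelihood ratio $\exp(\sum_t\ell_t)$ is at most $e^{A+s}$.
\end{proof}

By \eqref{eq:hyp}, $hd_2+A\le(1-c_0)\log K$. Hence $L\to\infty$, $L=o(K)$ and $|\mathcal J|\ge K/3$. Moreover, the additive error in both uses of Lemma~\ref{lem:com} below is $O(\log K/s^2)=o(1)$.

Call $j\in\mathcal J$ \emph{quiet} if none of the arms $j+1,\dots,j+L$ is a record. With probability at least $1-3\gamma$, arm $J_1$ is ordinary and quiet. It therefore suffices to show that the following two probabilities tend to zero:
\begin{align*}
p_1&:=\PP(\mathcal S,\ J_1\text{ ordinary and quiet},\ J_1\notin C_{J_1+L},\ N_{J_1}\le h),\\
p_2&:=\PP(J_1\text{ ordinary},\ J_1\in C_{J_1+L},\ N_{J_1}d_1+N_{J_0}d_3\le A).
\end{align*}

\emph{Arms that are discarded promptly.} For $j\in\mathcal J$, define
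\begin{align*}
F_j&:=\{j\text{ is a quiet record and }j\notin C_{j+L}\},\\
E_j&:=\{j\text{ is quiet and }j\notin C_{j+L}\}\cap\bigcap_{i\in\mathcal J,\ i<j-L}F_i^c .
\end{align*}
A quiet record $i$ is the unique best arm in period $i+L$, so $F_i\subseteq\mathcal S^c$. The event defining $p_1$ therefore implies $E_{J_1}$.

The events $E_j\cap\{j\text{ is a record}\}$ are pairwise disjoint. Indeed, if two of them held, with indices $i<j$, then $i<j-L$ because $i$ is quiet. Also $F_i$ would hold, contradicting $E_j$. Consequently
\[
\sum_{j\in\mathcal J}\PP(E_j\mid j\text{ is a record})\le L/\gamma .
\]
The definition of $E_j$ does not involve the type of $j$. Once the other types are fixed, it is a transcript event. Apply Lemma~\ref{lem:com}, changing $j$ from ordinary to record. On $\{N_j\le h\}$ we have $\mathsf D\le hd_2+1$. Averaging over the other types and over $j$ gives
\[
p_1\le e^{hd_2+1+s}\frac{3L}{\gamma K}+o(1)\le\frac{3e^{1-s}}{\gamma}+o(1)\to0 .
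\]

\emph{Arms that are retained.} For an early arm $i$, let $\PP^i$ denote the law of the experiment on a random planted instance with arm $i$ raised to $\mu_3$. Under $\PP^i$, a low arm $j$ is $\varepsilon$-inferior from its arrival. If it belongs to $C_{j+L}$, it adds at least $L$ to $KQ(\varepsilon)$. The backlog hypothesis gives
\[
\gamma L\sum_{j\in\mathcal J}\PP^i(j\in C_{j+L}\mid j\text{ is low})\le Km .
\]
Fix $i$, $j$ and the types of the late arms other than $j$. Apply Lemma~\ref{lem:com}, changing $j$ from ordinary to low and at the same time raising $i$. Here $\mathsf D=N_jd_1+N_id_3$. Averaging and using \eqref{eq:hyp},
\[
p_2\le e^{A+s}\frac{3m}{\gamma L}+o(1)
\le\frac{6m}{\gamma K}e^{hd_2+A+3s}+o(1)
\le\frac{6e^{3s}}{\gamma K^{c_0}}+o(1)\to0 . 
\]
This proves the proposition. The proof applies equally along any subsequence. \qed

\section{Proofs of Theorems~\ref{thm:backlog} and~\ref{thm:regret}}\label{app:lower}

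The identity $\kl(p,q)=\int_p^q\frac{y-p}{y(1-y)}\,dy$ gives
\begin{equation}\label{eq:kl}
\kl(p,q)\le\frac{2(p-q)^2}{1-\varepsilon^2}\qquad\text{for }p,q\in[\mu_0,\mu_3].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:backlog}]
Let $\varepsilon=x\lambda$. If the claim fails, there is $c_0>0$ such that, along a subsequence, $\sup_\nu\E_\nu Q(\varepsilon)\le m:=K^{1-2x^2/3-3c_0}$ and $m\ge1$. Take $\mu_l=\mu_0+l\varepsilon/3$ and $K_0=\lfloor K/2\rfloor$. By \eqref{eq:kl}, each $d_l$ is at most $d:=2\varepsilon^2/(9(1-\varepsilon^2))$. Put $\eta:=c_0/2$, $h:=(1+2\eta)H$ and $A:=2hd$. Then
\[
hd_2+A\le3hd=(1+c_0)\bigl(\tfrac23x^2+o(1)\bigr)\log K\le\bigl(\tfrac23x^2+2c_0\bigr)\log K,
\]
so \eqref{eq:hyp} holds.

Let $\bar N_0$ and $\bar N_1$ be the averages of $N_i$ over the early arms and over $\mathcal J$. Both sets have $(1/2-o(1))K$ elements. There are $KH$ pulls in all, and arms in $\mathcal J$ are available only during the last $(K-K_0)H$ of them. So on every transcript,
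\[
\bar N_1\le(1+o(1))H,\qquad\bar N_0+\bar N_1\le(2+o(1))H .
\]
Condition on the instance and the transcript. By Markov's inequality and the independence of $J_0$ and $J_1$, with probability at least $(\eta/(1+\eta))^2$ we have both $N_{J_0}\le(1+\eta)\bar N_0$ and $N_{J_1}\le(1+\eta)\bar N_1$. These imply $N_{J_1}\le h$ and $N_{J_1}d_1+N_{J_0}d_3\le A$. The probability in Proposition~\ref{prop:key} is thus at least $(1-\delta)(\eta/(1+\eta))^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We first derive a bound for general $\varepsilon\le1/4$ and $z\in(0,\varepsilon]$. Take $K_0=1$, $\mu_2=\mu_3$ and $\mu_1=\mu_2-z$, so that $d_3=0$. Suppose that $m\ge1$ bounds the expected backlog on the planted instances, and that $w:=\log(K/m)-c_0\log K$ is positive. Put $h:=w/(d_1+d_2)$ and $A:=hd_1$.

Proposition~\ref{prop:key} gives $\PP(\mathcal S,N_{J_1}\le h)\to0$. So, with probability at least $1-\delta-o(1)$, arm $J_1$ is ordinary and is pulled more than $h$ times. Each such pull costs at least $z$, and $|\mathcal J|=(1-o(1))K$. By \eqref{eq:kl}, some planted instance has
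\begin{equation}\label{eq:gen}
\E R_T\ge(1-\delta-o(1))(1-\varepsilon^2)\,\frac{z\,Kw}{2\{z^2+(\varepsilon-z)^2\}} .
\end{equation}
For $z=\varepsilon/\sqrt2$, the last fraction equals $(1+\sqrt2)Kw/(4\varepsilon)$. Take $\varepsilon=x\lambda$ and $m=K^{1-\beta+c_0}$ with $0<c_0<\beta/2$, so that $Kw/\varepsilon=(\beta-2c_0)x^{-1}\sqrt{KT\log K}$. Letting $c_0\downarrow0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:buffer}]
Let $R$ be the worst-case expected regret of the policy. We may assume that $R\le\lambda T$. Consider an instance with all means at most $3/4$, and let $W_j$ be the number of periods $k\ge j$ at the end of which arm $j$ is still unpulled. Replacing the reward of arm $j$ by the constant $1$ leaves the law of $W_j$ unchanged and makes the regret at least $HW_j/4$. Hence $\E W_j\le4R/H\le4K\lambda$.

Unpulled arms therefore add at most $4K\lambda\le K^{1-(1-a)/(2a)+o(1)}$ to the expected backlog on planted instances. The preceding proof applies with $\beta$ replaced by $\min\{\beta,(1-a)/(2a)\}$.
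\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}

\subsection*{Lower bound}

It suffices to treat subsequences on which $K/m\ge H$ and subsequences on which $K/m<H$. In the first case, use \eqref{eq:gen} with $z=\varepsilon$. All the planted instances then lie in $\mathcal V_\varepsilon$, and raising an early arm changes nothing. Since $\log K=O(\log(K/m))$, letting $c_0\downarrow0$ gives the claim.

The second case is the classical argument. We may assume that the policy has expected regret at most $\Psi$ on $\mathcal V_\varepsilon$. Let $\nu$ be the Bernoulli instance with $r_1=(1+\varepsilon)/2$ and all other means $(1-\varepsilon)/2$. For $2\le j\le(1-\gamma)K$, let $\nu^j$ raise arm $j$ to $r_1+\gamma$, where $\gamma=1/\log K$. These instances lie in $\mathcal V_\varepsilon$. Put
\[
d:=\kl\bigl(\tfrac{1-\varepsilon}2,r_1+\gamma\bigr)\le\frac{2\varepsilon^2}{1-\varepsilon^2}+o(1),\qquad h:=\frac{(1-c_0)\log H}{d}.
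\]
Under $\nu^j$, the event $\{N_j\le h\}$ entails regret at least $\gamma(\gamma T-h)$, so it has probability at most $H^{-1+o(1)}$. Lemma~\ref{lem:com} with $A=hd$ and $s=(\log K)^{2/3}$ gives $\PP_\nu(N_j\le h)\to0$, uniformly in $j$. Thus $\E_\nu R_T\ge(1-o(1))K\varepsilon h$. Now let $c_0\downarrow0$.

\subsection*{Upper bound}

The policy combines a one-sided sequential test \citep{Wald} with periodic purges. Put $w:=\log(4\max\{H,K/m\}/\delta)$, $\rho':=\sqrt{\Lambda/(2H)}=o(1)$ and $\theta_0:=0$. In period $k$, pull arm $k$ until the period ends or
\[
4\varepsilon\sum_{s\le N}(\theta_{k-1}-\varepsilon/2-X_{k,s})\ge w .
\]
If the inequality occurs, \emph{park} arm $k$, keep $\theta_k=\theta_{k-1}$, and give the rest of the period to the leader. Otherwise make $k$ the leader and set $\theta_k:=\max\{\theta_{k-1},\hat r_k(H)-\rho'\}$. Arm $1$ is never parked. At the end of each period, discard every unparked arm $i$, other than the leader, with $\hat r_i(H)+\rho'<\theta_k$. When $m$ divides $k$, also discard all parked arms.

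Let $\G'$ be the event that $|\hat r_i(H)-r_i|\le\rho'$ for all $i$. It fails with probability at most $2Ke^{-\Lambda}\le\delta/(4T)$. Let $P_i$ be the event that $4\varepsilon\sum_{s\le N}(r_i-\varepsilon/2-X_{i,s})\ge w$ for some $N$. By Hoeffding's lemma, the exponential of this process is a supermartingale, so $\PP(P_i)\le e^{-w}$.

\emph{Certification.} On $\G'$ we have $\theta_k\le r_k^*$. So the first discarding rule never removes a currently best arm, and $*(k)$ is parked only if $P_{*(k)}$ occurs. A union bound over the multiples of $m$ gives $\PP(\mathcal S^c)\le\delta/(4T)+(K/m)e^{-w}\le\delta$ on every instance.

\emph{Backlog.} Let $\nu\in\mathcal V_\varepsilon$ and $\G_k:=\G'\setminus P_{*(k)}$. On $\G_k$, arm $*(k)$ becomes the leader, and afterwards $\theta\ge r_k^*-2\rho'$. Each arm $i$ with $*(k)<i\le k$ has $r_i\le r_k^*-\varepsilon$. Its test statistic at $N=H$ would be at least $4\varepsilon H(\varepsilon/2-3\rho')\ge w$, so it is parked. Hence $*(k)$ is still the leader at the end of period $k$. Since $4\rho'<\varepsilon$, the only $\varepsilon$-inferior arms in $C_k$ are parked ones, and there are at most $k\bmod m$ of them. Thus
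\[
\E Q(\varepsilon)\le m/2+K\bigl(e^{-w}+\delta/(4T)\bigr)\le m .
\]

\emph{Regret.} The events $\G_k^c$ contribute at most $T(e^{-w}+\delta/(4T))\le K$ in total. On $\G_k$, period $k$ costs nothing if $k=*(k)$. Otherwise it costs $\Delta N_k$, where $\Delta:=r_k^*-r_k\ge\varepsilon$. Given any past with $\theta_{k-1}\ge r_k^*-2\rho'$, Wald's identity bounds the conditional expectation of $\Delta N_k$ by
\[
\frac{\Delta\,(w/(4\varepsilon)+1)}{\Delta-\varepsilon/2-2\rho'}\le(1+o(1))\frac w{2\varepsilon}.
\]
Summing over $k$ gives $\E R_T\le(1+o(1))\Psi$. \qed

\begin{proof}[Proof of Remark~\ref{rem:drift}]
Run the same policy with $w=\log(4H/\delta)$, discarding parked arms at once. The terminal best arm survives on $\G_K$, which has probability at least $1-\delta$. The regret calculation is unchanged. On the planted instances with $z=\varepsilon$, the event $\G'$ gives $\theta\ge\mu_2-2\rho'$ after period $1$. Every arm of mean $\mu_0$ is then parked and discarded in its own period, so $\E Q(\varepsilon)\le K\delta/(4T)=o(1)$.
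\end{proof}

\end{document}
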